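# A short proof of the weighted Glivenko–Cantelli theorem for uniform spacings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\hat F_n$ be the empirical distribution function of the $n$ transformed uniform spacings and let $0\le\alpha<\frac12$. For bounded positive weights $q,\tilde q$ such that $q(t)/t^{1-\alpha}$ and $\tilde q(t)/t^{1-\alpha}$ are non-increasing, Einmahl and van Zuijlen (1992) found an integral test that decides whether $\sup_{0<t<1}n^\alpha|\hat F_n(t)-t|/(q(t)\tilde q(1-t))$ almost surely tends to zero or is almost surely unbounded. Their proof rests on their earlier strong bounds for power weights and for extreme spacings. We prove the full test from the joint distribution of the spacings, Bernstein's inequality for a binomial variable and the first Borel–Cantelli lemma. Necessity of the logarithmic condition in the right tail is obtained by removing the sample points one at a time and counting the pairs of spacings that can merge into a very large one.

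**Keywords:** Glivenko–Cantelli theorem, integral test, Kingman's coalescent, time reversal, uniform spacings, weighted empirical process.

## 1. Introduction and main results

Let $U_1,U_2,\ldots$ be independent and uniformly distributed on $(0,1)$. The points $U_1,\ldots,U_{n-1}$ cut $(0,1)$ into $n$ intervals. Their lengths $D_{1,n},\ldots,D_{n,n}$, read from left to right, are the *spacings at stage $n$*. For $n\ge2$ put

$$\hat F_n(t)=n^{-1}\#\{i:1-e^{-nD_{i,n}}\le t\},\qquad 0<t<1.$$

For $\tau>0$, denote by $Q_\tau$ the set of bounded functions $q:(0,1]\to(0,\infty)$ for which $q(t)/t^\tau$ is non-increasing. Such a function satisfies $q(t)\ge q(1)t^\tau$, so it is bounded away from zero on $[\delta,1]$ for each $\delta>0$. The subject of this note is the following result on the statistic

$$\Delta_{n,\alpha}(q,\tilde q)=\sup_{0<t<1}\frac{n^\alpha|\hat F_n(t)-t|}{q(t)\tilde q(1-t)}.$$

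**Theorem 1** (Einmahl and van Zuijlen, 1992). *Suppose that $0\le\alpha<\frac12$ and $q,\tilde q\in Q_{1-\alpha}$. When both integrals*

$$\int_0^1 q(t)^{-1/(1-\alpha)}\,dt,\qquad \int_0^1\log(1/t)\,\tilde q(t)^{-1/(1-\alpha)}\,dt \tag{1.1}$$

*are finite, $\Delta_{n,\alpha}(q,\tilde q)\to0$ a.s. Otherwise $\limsup_{n\to\infty}\Delta_{n,\alpha}(q,\tilde q)=\infty$ a.s.*

The original proof is a reduction to Einmahl and van Zuijlen (1988), where the probabilistic work is done. It takes from that paper the series criterion for the weights $t^{1-\alpha}$ and $(1-t)^{1-\alpha}$, an exponential inequality for a weighted supremum of the spacings process, and two almost sure results on the largest spacing.

We use none of these. Instead we prove three simple facts about the left and right tail counts

$$N_n^0(t)=\#\{i:1-e^{-nD_{i,n}}\le t\},\qquad N_n^1(t)=\#\{i:e^{-nD_{i,n}}<t\},\qquad 0<t\le1.$$

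The first covers all but the extreme spacings.

**Proposition 1.** *Let $B_n$ be the event that*

$$|N_n^j(t)-nt|\le7(nt\log n)^{1/2}\quad\text{for } j=0,1\text{ and all }t\in[n^{-1}\log n,1].$$

*Almost surely, $B_n$ occurs for all large $n$.*

The other two bound the number of extreme spacings from above and from below.

**Proposition 2.** *For $j\in\{0,1\}$, integers $m\ge2$ and $k\ge1$, and $m^{-2}\le t\le\frac13$,*

$$P\Big(\max_{m\le n<2m}N_n^j(t)\ge k\Big)\le(4\log m)^j\,(81mt/k)^k.$$

**Proposition 3.** *Let $j\in\{0,1\}$ and $S\subset\{2,3,\ldots\}$. Suppose that $n^{-5/4}\le a_n\le n^{-1}$ for $n\in S$ and that $\sum_{n\in S}a_n(\log n)^j=\infty$. Then, almost surely, $N_n^j(a_n)\ge1$ for infinitely many $n\in S$.*

**Discussion of the results.** The main step is Proposition 3 for $j=1$, where one must show that strongly dependent rare events occur infinitely often. We handle the dependence by letting $n$ decrease. Removing the last sample point merges a uniformly chosen pair of spacings. An extreme spacing can therefore be formed from two moderately large ones, and these are numerous enough to be counted by Proposition 1. The larger of the two can lie on any of about $\log n$ scales, which accounts for the logarithm in (1.1). The argument needs no correlation estimate, no zero–one law and no monotonicity of $a_n$.

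For convergence, Proposition 1 holds with such high probability that no maximal inequality is needed in its range. Outside that range the centering $nt$ is negligible, and the union bound of Proposition 2 is enough.

Several ingredients are borrowed. The separation of the tails, the function $\phi$ below and its evaluation at $n^{-1/2}$ and $n^{-2}$ come from Einmahl and van Zuijlen (1992). Comparing spacings with independent exponential variables is classical; see Pyke (1965). Blocking and the separate treatment of extreme order statistics are standard for weighted empirical processes; see Shorack and Wellner (1986). The merging rule is that of the coalescent of Kingman (1982), and its duality with splitting is set out in Section 2 of Bertoin and Goldschmidt (2004). We include its short proof. Our product bounds are an elementary form of Lévy's conditional Borel–Cantelli lemma; for that lemma in forward time for spacings, cf. Bruss, Jammalamadaka and Zhou (1990).

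Results like Proposition 3 are known: see Devroye (1982) for the smallest spacing, and Devroye (1981), Deheuvels (1982) and Einmahl and van Zuijlen (1988) for the largest. What we offer is the proof, in particular the count of pairs in reversed time, for which we know no earlier source. The analogue of Theorem 1 for independent observations goes back to Lai (1974), Wellner (1977) and Andersen, Giné and Zinn (1988).

## 2. Proofs of the results

We first derive Theorem 1 from the propositions and then prove these in order. Two standard facts will be used.

The vector of spacings at stage $n$ is uniformly distributed on the unit simplex (see Pyke, 1965). In particular it is exchangeable, and any $k<n$ of its coordinates have joint density

$$(n-1)\cdots(n-k)\,(1-x_1-\cdots-x_k)^{n-1-k},\qquad x_i>0,\quad \textstyle\sum x_i<1. \tag{2.1}$$

Also, for $d_1,\ldots,d_n\ge0$,

$$P(D_{i,n}\ge d_i\text{ for all }i)=(1-d_1-\cdots-d_n)_+^{\,n-1}. \tag{2.2}$$

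The second fact is Bernstein's inequality (see Shorack and Wellner, 1986): if $Z$ is binomial and $EZ\le u$, then

$$P(|Z-EZ|>y)\le2\exp\Big(-\frac{y^2}{2u+2y/3}\Big),\qquad y>0. \tag{2.3}$$

**Proof of Theorem 1.** Put $\beta=1-\alpha>\frac12$, $q_0=q$ and $q_1=\tilde q$. We have $n\hat F_n(t)=N_n^0(t)$ and $n\hat F_n(1-t)=n-N_n^1(t)$, and both weights lie between positive constants on $[\frac12,1]$. Hence $\Delta_{n,\alpha}(q,\tilde q)$ lies between two positive constant multiples of

$$\max_{j=0,1}\ \sup_{0<t\le1/2}\frac{|N_n^j(t)-nt|}{n^\beta q_j(t)}.$$

We may therefore fix $j$ and write $N_n=N_n^j$. The function $\phi(t)=t/q_j(t)^{1/\beta}$ is non-decreasing, and $\phi(t)\ge ct$ for some $c>0$ because $q_j$ is bounded. The ratio above and the corresponding integral in (1.1) are

$$R_n(t)=\frac{\phi(t)^\beta|N_n(t)-nt|}{(nt)^\beta},\qquad J=\int_0^1(\log(1/t))^j\phi(t)\,\frac{dt}{t}.$$

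*Convergence.* Assume $J<\infty$ and put $\phi_n=\phi(n^{-1/2})$. The substitution $t=2^{-x/2}$ and the monotonicity of $\phi$ give

$$\sum_{m=2,4,8,\ldots}(\log m)^j\phi_m<\infty. \tag{2.4}$$

Moreover $\frac14\phi_n\log n\le\int_{n^{-1/2}}^{n^{-1/4}}\phi(t)t^{-1}dt\to0$. Since $\alpha<\beta$, it follows that

$$\eta_n:=\phi_n^\beta(\log n)^\alpha\to0.$$

On $B_n$ we have, for $t\ge n^{-1}\log n$,

$$R_n(t)\le7\phi(t)^\beta(nt)^{1/2-\beta}(\log n)^{1/2}\le
\begin{cases}7\eta_n,&t\le n^{-1/2},\\ 7\phi(1)^\beta n^{1/4-\beta/2}(\log n)^{1/2},&t>n^{-1/2}.\end{cases}$$

Both bounds tend to zero, so Proposition 1 settles this range.

For $t\le n^{-1}\log n$ we have $\phi(t)\le\phi_n$, and hence

$$R_n(t)\le\eta_n+\phi_n^\beta N_n(t)/(nt)^\beta. \tag{2.5}$$

Fix $\varepsilon>0$. For $m\ge3$, let $E_m$ be the event that the last term of (2.5) exceeds $\varepsilon$ for some $n\in[m,2m)$ and some $t\in(0,n^{-1}\log n]$. For such $n$ and $t$, the integer $k=N_n(t)$ is positive and

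$$mt\le u_k:=\min\{(k/\varepsilon)^{1/\beta}\phi_m,\ \log m\}.$$

Thus $E_m$ implies that $\max_{m\le n<2m}N_n(u_k/m)\ge k$ for some $k\ge1$.

From $\min\{x,y\}\le x^\beta y^\alpha$ we get $u_k\le k\eta_m/\varepsilon$. Recall also that $\phi_m\ge cm^{-1/2}$. For large $m$ we therefore have $81u_k/k\le\frac12$ and $m^{-2}\le u_k/m\le\frac13$, simultaneously for all $k$. Proposition 2 now gives

$$P(E_m)\le(4\log m)^j\sum_{k\ge1}\Big(\frac{81u_k}{k}\Big)^k\le(4\log m)^j\,\phi_m\sum_{k\ge1}81(k/\varepsilon)^{1/\beta}\,2^{1-k}.$$

The last series converges and does not depend on $m$. By (2.4) and the Borel–Cantelli lemma, almost surely only finitely many of $E_4,E_8,E_{16},\ldots$ occur. As $\varepsilon$ is arbitrary, $\sup_{t\le1/2}R_n(t)\to0$ a.s.

*Divergence.* Assume $J=\infty$. Take $0<\varepsilon\le1/(2\phi(1))$ and put $a_n=\varepsilon\phi(n^{-2})/n$, so that $na_n\le\frac12$. The substitution $t=s^{-2}$ and the monotonicity of $\phi$ show that $\sum a_n(\log n)^j=\infty$. The series still diverges on $S=\{n\ge2:a_n\ge n^{-5/4}\}$, since the omitted terms have a finite sum.

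By Proposition 3, almost surely $N_n(a_n)\ge1$ for infinitely many $n\in S$. For these $n$ we have $\phi(a_n)\ge\phi(n^{-2})$, and so

$$R_n(a_n)\ge\frac12\Big(\frac{\phi(n^{-2})}{na_n}\Big)^\beta=\frac1{2\varepsilon^\beta}.$$

Taking a sequence of values $\varepsilon\to0$, we obtain $\limsup_n\sup_{t\le1/2}R_n(t)=\infty$ a.s. $\square$

**Proof of Proposition 1.** By (2.1), the vector $(nD_{i,n})_{i<n}$ has constant density $n!/n^n$ on $\{x_i>0,\ \sum x_i<n\}$. The change of variables $x_i\mapsto1-e^{-x_i}$ multiplies this density by $e^{\sum x_i}\le e^n$. So $(1-e^{-nD_{i,n}})_{i<n}$ has density at most $n!\,e^n/n^n\le e\sqrt n$ on the unit cube. Every event concerning this vector is thus at most $e\sqrt n$ times as likely as it is for independent uniform variables.

Let $u\in[\frac12\log n,n]$ be an integer, let $y=6(u\log n)^{1/2}\le9u$, and let $Z$ be binomial with parameters $n-1$ and $u/n$. Leaving out the last spacing changes a count by at most one, and $u-1\le EZ\le u$. Hence, by (2.3),

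$$P\big(|N_n^j(u/n)-u|>y+2\big)\le e\sqrt n\,P(|Z-EZ|>y)\le2e\sqrt n\,e^{-y^2/(8u)}=2e\,n^{-4}.$$

There are at most $2n$ pairs $(j,u)$. By the Borel–Cantelli lemma, almost surely none of these deviations occurs once $n$ is large. For $t\in[n^{-1}\log n,1]$, use $u=\lfloor nt\rfloor$ and $u=\lceil nt\rceil$. Since $N_n^j$ is monotone, we get for large $n$, uniformly in these $t$,

$$|N_n^j(t)-nt|\le6((nt+1)\log n)^{1/2}+3\le7(nt\log n)^{1/2}.\qquad\square$$

**Proof of Proposition 2.** We may assume $k<2m$, since otherwise the event is empty. We use the bound $\binom ak\le(ea/k)^k$.

Let $j=0$. For $n\ge m$, a spacing counted by $N_n^0(t)$ has length at most $-n^{-1}\log(1-t)\le2t/m$. Adding a sample point never lowers the number of spacings of length at most $2t/m$. The event therefore implies that there are $k$ such spacings at stage $2m$. At that stage the density (2.1) is at most $(2m)^k$, so the probability is at most

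$$\binom{2m}{k}(2m)^k(2t/m)^k\le(8emt/k)^k.$$

Let $j=1$ and put $x=\log(1/t)$, so that $1<x\le2\log m\le m$. Partition the integers in $[m,2m)$ into at most $\lceil x\rceil\le4\log m$ blocks, each of diameter at most $m/x$. Consider a block with least element $\nu$. Every $n$ in it satisfies $n\le\nu(1+1/x)$, so a spacing counted by $N_n^1(t)$ is longer than

$$x/n\ge(x-1)/\nu=:d\in(0,1).$$

Each interval of stage $n$ lies inside an interval of stage $\nu$. Hence, if $N_n^1(t)\ge k$ for some $n$ in the block, there are non-negative integers $k_1,\ldots,k_\nu$ with sum $k$ such that $D_{i,\nu}\ge k_id$ for all $i$. By (2.2), and because $(\nu-1)d\ge x-2$, this has probability at most

$$\binom{\nu+k-1}{k}(1-kd)_+^{\,\nu-1}\le(4em/k)^ke^{-k(x-2)}=(4e^3mt/k)^k.$$

Sum over the blocks and note that $4e^3<81$. $\square$

**Proof of Proposition 3.** For $n\in S$ write $A_n=\{N_n^j(a_n)\ge1\}$.

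*The left tail.* Here $A_n$ occurs whenever some spacing at stage $n$ is at most $d=a_n/n$. Condition on $U_1,\ldots,U_{n-2}$, which determine all earlier events $A_\nu$. If a spacing at stage $n-1$ is already at most $d$, then $A_n$ is certain. Otherwise the $n-1$ intervals have disjoint initial segments of length $d$, and $A_n$ occurs if $U_{n-1}$ falls in one of them. In both cases the conditional probability of $A_n$ is at least $(n-1)d\ge a_n/2$. The assertion follows, since for every $m$

$$P\Big(\bigcap_{n\in S,\,n\ge m}A_n^c\Big)\le\prod_{n\in S,\,n\ge m}(1-a_n/2)=0.$$

*The right tail.* Now we condition on the future. Let $X_n$ be the vector of spacings at stage $n$, sorted by size, and let $\mathcal G_n=\sigma(X_n,X_{n+1},\ldots)$. We claim:

$(*)$ *Given $\mathcal G_{n+1}$, the vector $X_n$ is obtained by replacing a uniformly chosen pair of entries of $X_{n+1}$ by their sum, and sorting.*

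Indeed, removing $U_n$ merges $D_{\rho,n+1}$ and $D_{\rho+1,n+1}$, where $\rho$ is the rank of $U_n$ among $U_1,\ldots,U_n$. This rank is independent of the order statistics, hence of the spacings at stage $n+1$. By exchangeability, given $X_{n+1}$ and $\rho$, those spacings are the entries of $X_{n+1}$ in uniformly random order. So the merged pair is uniform given $X_{n+1}$.

Furthermore, each later point chooses a spacing with probability equal to its length and splits it uniformly. The conditional law of $(X_{n+2},X_{n+3},\ldots)$ given $U_1,\ldots,U_n$ therefore depends on $X_{n+1}$ only. Thus this sequence is conditionally independent of $X_n$ given $X_{n+1}$, and $(*)$ follows.

We next count pairs whose merging produces $A_n$. Throughout, $n\in S$ exceeds a sufficiently large absolute constant. Put $V_i=e^{-(n+1)D_{i,n+1}}$. Every pair $\{i,l\}$ with $i\ne l$ and $V_iV_l<a_n/2$ produces $A_n$, because $a_n\ge n^{-5/4}$ gives

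$$e^{-n(D_{i,n+1}+D_{l,n+1})}=(V_iV_l)^{n/(n+1)}<\tfrac12a_n\,(2n^{5/4})^{1/(n+1)}\le a_n.$$

On $B_{n+1}$ we have

$$\tfrac12nt\le\#\{i:V_i<t\}\le\tfrac32nt\qquad\text{for }\tfrac12n^{-11/12}\le t\le1. \tag{2.6}$$

Let $s$ range over the powers of $\frac14$ in $[n^{-2/5},n^{-1/3}]$. There are at least $\frac1{25}\log n$ of them, and each satisfies

$$\tfrac12n^{-11/12}\le a_n/(2s)\le\tfrac12n^{-3/5}<s/4.$$

By (2.6), at least $\frac12ns-\frac38ns=\frac18ns$ indices $i$ have $V_i\in[s/4,s)$, and at least $na_n/(4s)$ indices $l$ have $V_l<a_n/(2s)$. Each $s$ thus supplies at least $n^2a_n/32$ pairs with $V_l<V_i$ and $V_iV_l<a_n/2$. No pair is counted twice, since its larger value $V_i$ determines $s$. There are $\binom{n+1}2\le n^2$ pairs in all, so $(*)$ yields

$$P(A_n\mid\mathcal G_{n+1})\ge b_n:=\tfrac1{800}\,a_n\log n\qquad\text{on }B_{n+1}. \tag{2.7}$$

Finally, put $C_n=A_n^c\cap B_{n+1}\in\mathcal G_n$. As $B_{n+1}\in\mathcal G_{n+1}$ and $b_n<1$, (2.7) gives $P(C_n\mid\mathcal G_{n+1})\le1-b_n$ a.s. All events $C_\nu$ with $\nu>n$ belong to $\mathcal G_{n+1}$. Conditioning repeatedly, starting with the smallest index, we find for every large $m$ that

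$$P\Big(\bigcap_{n\in S,\ m\le n\le M}C_n\Big)\le\prod_{n\in S,\ m\le n\le M}(1-b_n)\longrightarrow0\qquad(M\to\infty).$$

So, almost surely, $C_n$ fails for infinitely many $n\in S$. By Proposition 1, $B_{n+1}$ fails only finitely often. Hence $A_n$ occurs for infinitely many $n\in S$. $\square$
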